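\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\tA}{\widetilde A}
\newcommand{\tC}{\widetilde C}
\newcommand{\tQ}{\widetilde Q_2}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cT}{{\mathcal T}_\star(\kappa)}
\newcommand{\ii}{{\rm i}}

\title{On the matrix-vector cost of weighting in the total least squares problem with linear equality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

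\begin{abstract}
The total least squares problem with linear equality constraint (TLSE) is a limit of weighted unconstrained problems. Liu and Jia used this limit to derive the normwise condition number $\kappa_{\rm n}$ and to compute the solution. We determine how far such a computation can be improved, counting matrix-vector products in exact arithmetic for normalized problems with a known bound $\kappa_{\rm n}\le\kappa$. Every method, randomized or not, that fixes one weight in advance and sees the data only through the weighted Gram matrix needs $\Omega(\kappa^{10/9})$ products in the worst case. The Lanczos method attains this exponent. Without the restriction to one weight the optimal exponent is $2/3$, and it is attained by a deterministic sweep through imaginary weights. When the data are normalized in the spectral norm, the two exponents are $2$ and $1$, so that a single weight squares the cost. In all four cases the upper and lower bounds agree up to logarithmic factors in $\kappa$ and the accuracy.
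\end{abstract}

\section{Introduction}

Total least squares (TLS) fits a linear model $Ax\approx b$ when both $A\in\R^{q\times n}$ and $b\in\R^q$ contain errors. Its numerical analysis goes back to Golub and Van Loan \cite{gv}. Dowling et al.\ \cite{ddl} added exact linear relations among the unknowns, which gives the TLSE problem
\begin{equation}
\min_{E,f,x}\|[E\quad f]\|_F\qquad\mbox{subject to}\quad (A+E)x=b+f,\quad Cx=d,\label{tlse}
\end{equation}
with $C\in\R^{p\times n}$ of rank $p$. Write $\tA=[A\ \ b]$ and $\tC=[C\ \ d]$. Liu et al.\ \cite{ljys} showed that, under a genericity condition, the solution of (\ref{tlse}) is the limit as $\epsilon\to0+$ of TLS solutions in which the constraint rows carry the weight $\epsilon^{-1}$. These solutions are read off from the lowest eigenvector of
\begin{equation}
G_\epsilon=\tA^T\tA+\epsilon^{-2}\tC^T\tC.\label{gram}
\end{equation}

Liu and Jia \cite{lj} made two uses of this limit. They derived closed formulae for the condition numbers of the TLSE problem, among them the normwise condition number $\kappa_{\rm n}$; see \cite{ljw,str} for multidimensional and structured versions. They also computed the solution by fixing a small $\epsilon$ and applying a randomized TLS solver to $G_\epsilon$ \cite[Algorithm 2.1]{lj}. Their formulae are exact and cannot be sharpened. The reduction to $G_\epsilon$, on the other hand, discards the information about which rows are constraints. We ask what this loss costs in terms of $\kappa_{\rm n}$, and how much any other method can save.

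For large problems the usual measure of cost is the number of matrix-vector products. For linear systems, lower bounds against randomized algorithms were proved by Braverman et al.\ \cite{bhsw}, and Derezi\'nski et al.\ \cite{dem} recently showed that conjugate gradients on the normal equations is optimal up to a constant factor. With constraints, the known optimal bounds are products of two factors. Salim et al.\ \cite{sckr} proved that strongly convex minimization subject to $Cx=d$ costs the condition number of $C$ times the square root of the condition number of the objective, and Kovalev and Borodich \cite{kb} extended this to convex-concave saddle point problems. Inner-outer Lanczos iterations for constrained eigenvalue problems \cite{gzz} also multiply two iteration counts. For TLSE, each factor can be as large as the condition number of the whole problem. We are not aware of earlier bounds on the cost of TLSE in terms of its own condition number.

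Let $\kappa_{\rm s}\le\kappa_{\rm n}$ be the variant of $\kappa_{\rm n}$ in which the size of the data is measured in the spectral norm. By a \emph{one-weight method} we mean any algorithm that fixes $\epsilon\in(0,1]$ before seeing the data and then uses only products with $G_\epsilon$. For normalized data, a known bound $\kappa$ on the condition number, and exact arithmetic, we obtain the following worst-case numbers of products.
\begin{center}
\begin{tabular}{ccc}
\hline
&one-weight methods&all methods\\
&(Theorems \ref{lowone} and \ref{upone})&(Theorems \ref{lowall} and \ref{upall})\\ \hline
$\kappa_{\rm n}\le\kappa$&$\kappa^{10/9}$&$\kappa^{2/3}$\rule{0pt}{13pt}\\
$\kappa_{\rm s}\le\kappa$&$\kappa^{2}$&$\kappa$\\ \hline
\end{tabular}
\end{center}
The lower bounds hold up to absolute constants, for randomized methods and relative error $1/2$. The upper bounds are deterministic, and for relative error $\delta$ they hold up to a power of $\log(\kappa/\delta)$.

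The main lower bound is the one for a single weight. It comes from a TLSE problem that has the same weighted Gram matrix as a Gaussian system with a much larger condition number. The main upper bound is the one for all methods, which avoids the product of two factors although the problem is not convex. The lower bound for all methods is essentially the known one for linear systems \cite{bhsw,dem}. We include a short proof because the Frobenius norm requires control of the dimension.

Section 2 fixes the model and collects consequences of a bound on the condition number. Section 3 contains the lower bounds. Sections 4 and 5 give the matching methods with and without the restriction to one weight, and Section 6 lists some open points.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $Z^\dag$ for the Moore--Penrose inverse, $\sigma_j(Z)$ for the $j$-th largest singular value, and $e_j$ for the $j$-th coordinate vector. A Gaussian matrix has independent standard normal entries. Constants in $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\ii^2=-1$.

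\section{Preliminaries}

Let $1\le p<n<q$, and put
$$
M=\left[\begin{array}c\tC\\ \tA\end{array}\right],\qquad G=\tA^T\tA .
$$
Let the columns of $Q_2$ and $\tQ$ be orthonormal bases of $\ker C$ and $\ker\tC$. The genericity condition of \cite{ljys,lj} is
$$
\sigma_{n-p}(AQ_2)>\sigma:=\sigma_{n-p+1}(\tA\tQ).
$$
Here $\sigma$ is the minimum of $\|\tA z\|$ over unit vectors $z\in\ker\tC$, and the left side is the same minimum with $z_{n+1}=0$ imposed. So genericity says that the minimizer is unique up to sign and has a nonzero last component. It is then related to the TLSE solution $x$ by \cite{ddl,ljys}
$$
y=\frac1\rho\left[\begin{array}c x\\-1\end{array}\right],\qquad \rho=(1+\|x\|^2)^{1/2}.
$$
As $\sigma^2$ is a simple eigenvalue of $\tQ^TG\tQ$, the map $M\mapsto x$ is smooth. Let $K$ be its derivative, with the Frobenius norm on perturbations of $M$. This is the matrix $K_{L,h}$ of \cite[Theorem 3.4]{lj}. For $x\ne0$ set
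$$
\kappa_{\rm n}=\frac{\|K\|\,\|M\|_F}{\|x\|},\qquad \kappa_{\rm s}=\frac{\|K\|\,\|M\|}{\|x\|}.
$$
The first is the normwise condition number of \cite{lj} with both norm parameters equal to one.

We treat the two cases together by writing
$$
\|\cdot\|_\star=\|\cdot\|_F,\quad\theta=2/3\qquad\mbox{or}\qquad\|\cdot\|_\star=\|\cdot\|,\quad\theta=1,
$$
and $\mu=1/\theta$. Thus $\theta+\theta^2$ is $10/9$ or $2$, and
\begin{equation}
\|Z\|\le\|Z\|_\star\le({\rm rank}\,Z)^{\mu-1}\|Z\|.\label{rank}
\end{equation}
From now on $\kappa\ge2$, $0<\delta\le1/2$ and $\Lambda=\log(\kappa/\delta)$.

\begin{defn}
The class $\cT$ consists of the generic TLSE problems, of all dimensions, with $x\neq0$, $\|M\|_\star\le1$ and $\|K\|\le\kappa\|x\|$.
\end{defn}

Every member has condition number at most $\kappa$. Conversely, a problem with condition number at most $\kappa$ becomes a member when $M$ is divided by $\|M\|_\star$.

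\begin{defn}
A \emph{method} is given $\kappa,\delta,p,q,n$ and has access to the data through products $Mv$ and $M^Tu$ with vectors that it chooses adaptively. A \emph{one-weight method} fixes $\epsilon\in(0,1]$ as a function of $\kappa,\delta,p,q,n$, and has access only to products $G_\epsilon v$. Both may be randomized. All other computation is exact and is not counted. A method \emph{solves} $\cT$ to accuracy $\delta$ if, for every member, its output satisfies $\|\hat x-x\|\le\delta\|x\|$ with probability at least $2/3$.
\end{defn}

Lanczos and block Krylov methods for $G_\epsilon$ are one-weight methods. So are inverse iteration and Algorithm 2.1 of \cite{lj}, when their linear systems are solved by means of products with $G_\epsilon$.

We use the first order formula of \cite{lj} in homogeneous coordinates. Define
\begin{equation}
\begin{array}{ll}
\gamma=\sigma_{n-p}^2(\tA\tQ)-\sigma^2,\qquad&B=\tQ(\tQ^TG\tQ-\sigma^2I)^\dag\tQ^T,\\[3pt]
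Y=\tA^T[-\tA\tC^\dag\quad I_q],&H=[\tC^\dag\quad0]+BY,\qquad t=Y^Ty.
\end{array}\label{defs}
\end{equation}
Then $\|B\|=1/\gamma$, the matrix $B$ annihilates $y$ and the range of $\tC^T$, and the two terms of $H$ have orthogonal ranges.

\begin{lem}\label{deriv}
For a generic problem, the derivatives of $y$ and $x$ in the direction $\dot M$ are
\begin{equation}
\dot y=-H\dot My-B\dot M^Tt,\qquad \dot x=\rho\,[I_n\quad x]\,\dot y.\label{ydot}
\end{equation}
Hence $\|K\|\le\rho^2(\|H\|+\|t\|/\gamma)$. If $\sigma=0$ and ${\rm rank}\,\tA=n-p$, then $\|K\|\le\rho^2/\sigma_n(M)$.
\end{lem}

\begin{proof}
We have $\tC y=0$ and $Gy+\tC^T\lambda=\sigma^2y$, where $\lambda=-(\tC^\dag)^TGy$. The two blocks of $t$ are $\lambda$ and $\tA y$. Let $\dot M_1,\dot M_2$ be the two row blocks of $\dot M$. Differentiation gives $y^T\dot y=0$, $\tC\dot y=-\dot M_1y$ and
$$
(G-\sigma^2I)\dot y+\tC^T\dot\lambda+\dot M^Tt+\tA^T\dot M_2y\in{\rm span}(y).
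$$
Write $\dot y=-\tC^\dag\dot M_1y+z$ with $z\in\ker\tC$ and $z\perp y$. Multiplying the last relation by $B$ gives $z=-BY\dot My-B\dot M^Tt$, which is the formula for $\dot y$. The formula for $\dot x$ follows from $x=-y(1{:}n)/y_{n+1}$, and $\|[I_n\ \ x]\|=\rho$ gives the first bound.

If $\sigma=0$, then $t=0$ and $HM=\tC^\dag\tC+BG\tQ\tQ^T=I-yy^T=M^\dag M$. If also ${\rm rank}\,\tA=n-p$, a dimension count gives $\ker M^T=\{0\}\times\ker\tA^T$. The matrix $H$ vanishes on this space, so $H=HMM^\dag=M^\dag$.
\end{proof}

\begin{lem}\label{conseq}
Every problem in $\cT$ satisfies
\begin{equation}
\|\tC^\dag\|\le\|H\|\le\kappa,\qquad \kappa^{-2}\le\gamma\le1-\sigma^2,\qquad\|t\|\le\kappa\gamma,\qquad\rho\le\frac{\rho^2}{\|x\|}\le\sqrt2\,\kappa.\label{basic}
\end{equation}
If some multiple of a vector $\hat y$ is within distance $\delta/(3\kappa)$ of $y$, then $\hat x=-\hat y(1{:}n)/\hat y_{n+1}$ satisfies $\|\hat x-x\|\le\delta\|x\|$.
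\end{lem}

\begin{proof}
The vector $\rho\dot y$ is the projection of $[\dot x^T\ \ 0]^T$ onto $y^\perp$, so $\|\dot y\|\le\kappa\|\dot M\|_F$. In (\ref{ydot}), the choice $\dot M=uy^T$ gives $\|H\|\le\kappa$. The choice $\dot M=tz^T$ with $z\perp y$ gives $\|t\|/\gamma\le\kappa$. Orthogonality of the ranges gives $\|\tC^\dag\|\le\|H\|$. The last $q$ columns of $H$ form $B\tA^T$, and $\|B\tA^T\|^2\ge(\sigma^2+\gamma)/\gamma^2\ge1/\gamma$. Also $\sigma^2+\gamma\le\|M\|^2\le1$.

Next rotate the rows of $M$ at unit speed in the plane of $y$ and $e_{n+1}$. Then $\|\dot M\|_F\le\sqrt2$ and $y$ rotates in the same way. Since $\|x\|$ is the tangent of the angle between $y$ and $-e_{n+1}$, we get $\|\dot x\|=\rho^2$. This completes the proof of (\ref{basic}).

Finally, scale $\hat y$ so that $\|\hat y-y\|\le\delta/(3\kappa)$. Then $|\hat y_{n+1}|\ge1/(2\rho)$, and $\hat x-x=-[I_n\ \ x](\hat y-y)/\hat y_{n+1}$ has norm at most $2\rho^2\delta/(3\kappa)\le\delta\|x\|$.
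\end{proof}

The next two estimates are standard. The first follows from ${\mathbb E}\|Z\|\le\sqrt k+\sqrt l$ and Markov's inequality.

\begin{lem}[{\cite[Propositions 10.1 and A.3]{hmt}}]\label{gauss}
Let $Z$ be a $k\times l$ Gaussian matrix with $2\le k\le l$, and let $u\ge1$. Each of the inequalities
$$
\|Z\|\le2u\sqrt l,\qquad\sigma_k(Z)\ge\frac{l-k+1}{3u\sqrt l}
$$
fails with probability at most $1/u$.
\end{lem}

\section{Lower bounds for the TLSE problem}

In this section $X=[L_0\ \ h_0]$ is an $n\times(n+1)$ Gaussian matrix, and
\begin{equation}
\bar X=[L_0\quad n^{-1/2}h_0],\qquad x=n^{-1/2}L_0^{-1}h_0.\label{hard}
\end{equation}
The vector $[x^T\ \ {-1}]^T$ spans $\ker\bar X$. The null line of $X$ is uniformly distributed, so $\|x\|$ has the law of $\|g(1{:}n)\|/(\sqrt n\,|g_{n+1}|)$ for a Gaussian vector $g$. In particular,
\begin{equation}
\rho^2/\|x\|=\|x\|+\|x\|^{-1}=\cO(1)\qquad\mbox{with probability at least }0.99.\label{xsize}
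\end{equation}
The following lemma rests on the idea of \cite{bhsw} that the unexplored part of a random matrix is again a random matrix of the same kind.

\begin{lem}\label{hidden}
Suppose that an algorithm, possibly randomized, makes $k\le n/5-1$ products with $X$ or $X^T$ and returns $\hat x$. Then $\|\hat x-x\|\le\|x\|/2$ with probability at most $1/3$.
\end{lem}

\begin{proof}
Fix the internal randomness of the algorithm. Let $z$ and $\hat z$ be the unit vectors along $[\sqrt n\,x^T\ \ {-1}]^T$ and $[\sqrt n\,\hat x^T\ \ {-1}]^T$. Then $Xz=0$, and $\|\hat x-x\|\le\|x\|/2$ implies $(\hat z^Tz)^2\ge3/4$. By Markov's inequality it suffices to prove ${\mathbb E}(\hat z^Tz)^2\le1/4$. We let the algorithm ask for $X\hat z$ as an additional last product.

We construct subspaces ${\mathcal U}_j\subset\R^n$ and ${\mathcal V}_j\subset\R^{n+1}$ of dimension $j$. After $j$ products, we will have revealed $X$ on ${\mathcal V}_j$ and $X^T$ on ${\mathcal U}_j$, and this determines all answers given so far. Let $X_j:{\mathcal V}_j^\perp\to{\mathcal U}_j^\perp$ be the compression of $X$. The next product is handled as follows.
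\begin{itemize}
\item For a product with $X$, choose a unit $v\perp{\mathcal V}_j$ such that the query lies in ${\mathcal V}_j+{\rm span}(v)$. Reveal $X_jv$, put $u=X_jv/\|X_jv\|$, and reveal $X_j^Tu$.
\item For a product with $X^T$, choose a unit $u\perp{\mathcal U}_j$ such that the query lies in ${\mathcal U}_j+{\rm span}(u)$. Reveal $X_j^Tu$, put $v=X_j^Tu/\|X_j^Tu\|$, and reveal $X_jv$.
\end{itemize}
Then adjoin $u$ to ${\mathcal U}_j$ and $v$ to ${\mathcal V}_j$. Each disclosure is a row or column of the remaining Gaussian block, in a direction determined by earlier information. By orthogonal invariance and induction, $X_j$ is Gaussian conditionally on the first $j$ steps.

Let $z_j$ be a unit null vector of $X_j$, which is almost surely unique up to sign. In the first case ${\mathbb E}(v^Tz_j)^2=1/(n+1-j)$, and in the second $v^Tz_j=0$. In both cases $X_j$ maps $z_j-(v^Tz_j)v$ into ${\rm span}(u)$, so this vector is a multiple of $z_{j+1}$. By induction, the projection of $z$ onto ${\mathcal V}_j^\perp$ is a multiple of $z_j$, and therefore $|v^Tz|\le|v^Tz_j|$. Since $\hat z\in{\mathcal V}_{k+1}$,
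\[
{\mathbb E}(\hat z^Tz)^2\le\sum_{j=0}^k\frac1{n+1-j}\le\frac{k+1}{n+1-k}\le\frac14.\qedhere
\]
\end{proof}

Below we run methods on random data that may lie outside $\cT$. On such data we stop the method when it reaches its worst-case number of products on $\cT$.

\begin{thm}\label{lowall}
For sufficiently large $\kappa$, every method that solves $\cT$ to accuracy $1/2$ needs $\Omega(\kappa^\theta)$ products in the worst case.
\end{thm}

\begin{proof}
Let $M$ be $c_0n^{1/2-\mu}\bar X$, with the first $p$ rows taken as the constraint for any $1\le p<n$, and with zero rows appended so that $q>n$. Almost surely the problem is generic with solution (\ref{hard}), $\sigma=0$ and ${\rm rank}\,\tA=n-p$. Let $c_0$ be a small absolute constant. By (\ref{rank}), (\ref{xsize}) and Lemmas \ref{deriv} and \ref{gauss}, with probability at least $0.9$ we have $\|M\|_\star\le1$, $\sigma_n(M)=\Omega(n^{-\mu})$ and $\|K\|/\|x\|=\cO(n^\mu)$.

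For $n=\lfloor c\kappa^\theta\rfloor$ with $c$ small, the problem then belongs to $\cT$. The method therefore succeeds with probability at least $0.6$, and Lemma \ref{hidden} shows that it needs more than $n/5-1$ products.
\end{proof}

\begin{thm}\label{lowone}
For sufficiently large $\kappa$, every one-weight method that solves $\cT$ to accuracy $1/2$ needs $\Omega(\kappa^{\theta+\theta^2})$ products in the worst case. This is $\Omega(\kappa^{10/9})$ for $\kappa_{\rm n}$ and $\Omega(\kappa^2)$ for $\kappa_{\rm s}$.
\end{thm}

\begin{proof}
With a small absolute constant $c$, take
$$
s=\lfloor c\kappa^\theta\rfloor,\qquad n=\lfloor s^{1+\theta}\rfloor,\qquad p=n-s,\qquad q=n+1 .
$$
Note that $n^\mu\le s^{\mu+1}$. Let $\epsilon$ be the parameter that the method uses for these dimensions. We construct problems with
\begin{equation}
\|M\|_\star=\cO(1),\qquad\|K\|/\|x\|=\cO(s^\mu).\label{goal}
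\end{equation}
After multiplication of $M$ by a fixed absolute constant, they belong to $\cT$ if $c$ is small enough.

\medskip
\emph{Step 1: the method must take $\epsilon<1/s$.} Suppose that $1/s\le\epsilon\le1$. Put $a=s^{1-\mu}$ and $y_\pm=(\pm e_1-e_{n+1})/\sqrt2$. Let $\tC_\pm$ have the rows $\epsilon a\,y_\mp^T$ and $s^{-\mu}e_j^T$ for $2\le j\le p$, and let
$$
\tA_\pm=a\,y_\pm y_\pm^T+2a\sum_{j=p+1}^ne_je_j^T .
$$
The kernel of $\tC_\pm$ is spanned by $y_\pm,e_{p+1},\dots,e_n$. Both problems are therefore generic, with solutions $\pm e_1$, $\sigma=a$ and $\gamma=3a^2$. Since $\tA_\pm\tC_\pm^\dag=0$ and $\epsilon a\ge s^{-\mu}$, we have $\|t\|=a$ and $\|H\|\le s^\mu+2/(3a)$. Lemma \ref{deriv} gives $\|K\|\le4s^\mu$, and (\ref{rank}) gives $\|M\|_\star\le5$. So (\ref{goal}) holds for both.

In $G_\epsilon$, the terms involving $y_\pm$ add up to $a^2(y_+y_+^T+y_-y_-^T)$ for either sign. The two problems thus have the same $G_\epsilon$, and the output has the same distribution for both. It cannot be within $1/2$ of $e_1$ with probability $2/3$ and also within $1/2$ of $-e_1$ with probability $2/3$. Hence $\epsilon<1/s$.

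\medskip
\emph{Step 2: a random problem for $\epsilon<1/s$.} Put
$$
\omega_1=n^{1/2}s^{-\mu-1},\qquad\omega_2=s^{1/2-\mu},\qquad D={\rm diag}(\epsilon^{-1}\omega_1I_p,\ \omega_2I_s).
$$
Let $\tau_1\ge\dots\ge\tau_n>0$ be the singular values of $D\bar X$, with right singular vectors $v_1,\dots,v_n$. We assign the large singular values to the constraint and the small ones to the objective:
\begin{equation}
\tC=\epsilon\,[\tau_1v_1\ \cdots\ \tau_pv_p]^T,\qquad\tA=\sum_{j=p+1}^n\tau_jv_jv_j^T.\label{split}
\end{equation}
Then
\begin{equation}
G_\epsilon=\bar X^TD^2\bar X .\label{same}
\end{equation}
Since $\ker M=\ker\bar X$, the problem is almost surely generic with the solution (\ref{hard}). It has $\sigma=0$, ${\rm rank}\,\tA=n-p$ and $\sigma_n(M)=\min\{\epsilon\tau_p,\tau_n\}$.

\medskip
\emph{Step 3: its condition number.} Let $\bar X_1,\bar X_2$ be the first $p$ and the last $s$ rows of $\bar X$, and split $L_0$ into $L_1,L_2$ in the same way. By Lemma \ref{gauss} with a large constant $u$, the following four estimates hold together with (\ref{xsize}) with probability at least $0.9$.

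First, $\epsilon\omega_2\le\omega_1$, and so
$$
\epsilon\tau_1\le\omega_1\|X\|=\cO(ns^{-\mu-1})=\cO(n^{1-\mu}).
$$
Second, $\epsilon^{-1}\omega_1L_1$ is a $p\times n$ submatrix of $D\bar X$, and so
$$
\epsilon\tau_p\ge\omega_1\sigma_p(L_1)=\Omega(\omega_1s/\sqrt n)=\Omega(s^{-\mu}).
$$
Third, let $Q$ be an orthonormal basis of $\ker\bar X_1$, which has dimension $s+1$ and is independent of $\bar X_2$. Conditionally on $Q$, the matrix $\bar X_2Q$ is an $s\times(s+1)$ Gaussian matrix times a contraction. The minimax principle gives
$$
\tau_{p+1}\le\omega_2\|\bar X_2Q\|=\cO(s^{1-\mu}).
$$
Fourth, let $Q'$ be an orthonormal basis of $\ker L_1$. The last $s$ columns of $L_0^{-1}$ are $Q'(L_2Q')^{-1}$, and $L_2Q'$ is an $s\times s$ Gaussian matrix. Hence
$$
\tau_n^{-1}\le\|L_0^{-1}D^{-1}\|\le\frac{\epsilon}{\omega_1}\|L_0^{-1}\|+\frac1{\omega_2}\|(L_2Q')^{-1}\|
=\cO\Big(\frac{\epsilon\sqrt n}{\omega_1}+\frac{\sqrt s}{\omega_2}\Big)=\cO(s^\mu).
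$$

The first and third estimates give $\|M\|_\star\le n^{\mu-1}\epsilon\tau_1+s^{\mu-1}\tau_{p+1}=\cO(1)$. The second and fourth give $\sigma_n(M)=\Omega(s^{-\mu})$. Lemma \ref{deriv} and (\ref{xsize}) now yield (\ref{goal}).

\medskip
\emph{Step 4: counting products.} The method finds $x$ to relative error $1/2$ with probability at least $0.6$. By (\ref{same}), each of its products can be simulated by one product with $X$ and one with $X^T$. If it uses at most $k$ products, Lemma \ref{hidden} forces $2k>n/5-1$. Since $n=\Omega(\kappa^{\theta+\theta^2})$, the theorem follows.
\end{proof}

\begin{remark}
In the dimensions used in this proof, a one-weight method needs a fixed fraction of the $n+1$ products that would reveal $G_\epsilon$ completely. By Theorem \ref{upall}, the same class is solved with about $n^{3/5}$ products in the Frobenius case and $n^{1/2}$ in the spectral case, up to logarithms.
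\end{remark}

\section{A nearly optimal method with one weight}

We now show that the exponent in Theorem \ref{lowone} cannot be raised. The polynomials below combine Chebyshev approximation with the usual removal of outlying eigenvalues \cite{al}. That the costs of separated eigenvalue clusters multiply is also familiar from the study of multiscale objectives \cite{bsls}.

\begin{lem}\label{poly}
Let $a=1/(2\kappa^2)$ and let $S\subset[a,1]$ be finite. In the Frobenius case assume also that the elements of $S$ have sum at most $1$. For $1\le k\le\kappa^2$ and $0<\xi\le1/2$ there is a polynomial $f$ of degree $\cO(k+\kappa k^{1-\mu}\log(1/\xi))$ with $f(0)=1$, with all zeros in $[a,1]$, and with $|f|\le\xi$ on $S$.
\end{lem}

\begin{proof}
At most $k$ elements of $S$ exceed $a'=k^{2-2\mu}\in[2a,1]$. The Chebyshev polynomial $T$ for $[a,a']$, scaled so that $T(0)=1$, satisfies $|T|\le\xi$ on that interval for a degree $\cO(\sqrt{a'/a}\,\log(1/\xi))$. Take
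$$
f(\lambda)=T(\lambda)\prod_{\lambda'\in S,\ \lambda'>a'}(1-\lambda/\lambda').
$$
The product vanishes on the elements above $a'$ and lies in $[0,1]$ on the others.
\end{proof}

\begin{thm}\label{upone}
For a problem in $\cT$, let $\epsilon=\delta/(20\kappa^3)$ and apply the Lanczos method to $G_\epsilon$ with starting vector $e_{n+1}$. After $\cO(\kappa^{\theta+\theta^2}\Lambda^2)$ products, the lowest Ritz vector $\hat y$ gives $\hat x=-\hat y(1{:}n)/\hat y_{n+1}$ with $\|\hat x-x\|\le\delta\|x\|$.
\end{thm}

\begin{proof}
Split a unit vector as $z=z_0+z_1$ with $z_0\in\ker\tC$ and $z_1\perp\ker\tC$. By (\ref{basic}),
$$
\|\tA z_0\|^2\ge\sigma^2+\kappa^{-2}\big(1-(y^Tz)^2\big)-\|z_1\|^2,\qquad\|\tC z\|\ge\|z_1\|/\kappa .
$$
Also $\|\tA z\|^2\ge\|\tA z_0\|^2-2\|z_1\|$. Minimizing $\|z_1\|^2/(\epsilon\kappa)^2-3\|z_1\|$ over $\|z_1\|$, we obtain
\begin{equation}
z^TG_\epsilon z\ge\sigma^2+\kappa^{-2}\big(1-(y^Tz)^2\big)-\tfrac94\epsilon^2\kappa^2.\label{ray}
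\end{equation}
Consequently
\begin{equation}
z^TG_\epsilon z\le\sigma^2+\epsilon^2\kappa^2\qquad\Longrightarrow\qquad\min_\pm\|y\pm z\|\le3\epsilon\kappa^2=\frac{3\delta}{20\kappa}.\label{suff}
\end{equation}
By Lemma \ref{conseq} and the minimizing property of the Ritz vector, it suffices to find one unit vector in the Krylov space that satisfies the hypothesis of (\ref{suff}).

Let $\lambda_1\le\dots\le\lambda_{n+1}$ be the eigenvalues of $G_\epsilon$. We have $\lambda_1\le y^TG_\epsilon y=\sigma^2$. By (\ref{suff}) and (\ref{basic}), the last component of the lowest unit eigenvector has modulus at least $1/(2\kappa)$. We claim that Lemma \ref{poly} applies to both sets
$$
S_1=\{\lambda_j-\lambda_1:2\le j\le n+1-p\},\qquad S_2=\{\epsilon^2(\lambda_j-\lambda_1):j>n+1-p\}.
$$
For $S_1$, the lower bound follows from (\ref{ray}) with $z\perp y$. The upper bound and the bound on the sum follow by interlacing with $\tQ^TG_\epsilon\tQ=\tQ^TG\tQ$. For $S_2$, all three follow from $\tC^T\tC\preceq\epsilon^2G_\epsilon\preceq M^TM$ and $0\le\lambda_1\le1$.

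Put $\xi=\epsilon^2/2$. For $S_1$ take $k=\kappa^\theta$, which gives a polynomial $f_1$ of degree $l=\cO(\kappa^\theta\Lambda)$. From the position of its zeros, $|f_1|\le(2\kappa^2/\epsilon^2)^l$ on $[0,\epsilon^{-2}]$. For $S_2$ take $k=\kappa^{\theta+\theta^2}$ and the tolerance $\xi(2\kappa^2/\epsilon^2)^{-l}$. Here $\kappa k^{1-\mu}=\kappa^{\theta^2}$, so the resulting polynomial $f_2$ has degree $\cO(\kappa^{\theta+\theta^2}\Lambda^2)$. Its zeros exceed $\epsilon^2$, and so $|f_2|\le1$ on $[0,\epsilon^2]$.

The polynomial $f(\lambda)=f_1(\lambda-\lambda_1)f_2(\epsilon^2(\lambda-\lambda_1))$ thus has $f(\lambda_1)=1$ and $|f(\lambda_j)|\le\xi$ for $j\ge2$. The Rayleigh quotient of $f(G_\epsilon)e_{n+1}$ is at most $\lambda_1+4\kappa^2\xi^2\epsilon^{-2}\le\sigma^2+\epsilon^2\kappa^2$, as required.
\end{proof}

\section{A nearly optimal method with imaginary weights}

To attain the bound of Theorem \ref{lowall}, we use inverse iteration with the matrices
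\begin{equation}
\cM_\nu=\left[\begin{array}{cc}-\nu I_{n+1}&M^T\\M&-J\end{array}\right],\qquad J={\rm diag}(0_p,I_q),\qquad\nu<\sigma^2.\label{aug}
\end{equation}
For suitable $\nu$, the off-diagonal block of $\cM_\nu^{-1}$ is $\cO(\kappa)$, while the diagonal blocks may be much larger. We first build a linear solver whose cost depends on the diagonal blocks only logarithmically.

Let $P_1,P_2$ be the coordinate projectors for the two blocks in (\ref{aug}). In Lemmas \ref{base}--\ref{solver} we assume that $\|M\|_\star\le1$ and
$$
\cM=\cD+\cN,\qquad\cN=\left[\begin{array}{cc}0&M^T\\M&0\end{array}\right],
$$
where $\cD$ is a known Hermitian matrix. No definiteness is assumed. A product of $\cN$ with a complex vector takes four real products. For $\alpha,\beta>0$ put
$$
\cM(\alpha,\beta)=\cM+\ii(\alpha P_1+\beta P_2),\qquad R(\alpha,\beta)=\cM(\alpha,\beta)^{-1}.
$$
For (\ref{aug}), elimination of the second block shows that $\beta$ replaces $\epsilon^{-2}$ in (\ref{gram}) by $\ii/\beta$. A real weight could make $G_\epsilon-\nu I$ singular. In contrast, $R(\alpha,\beta)$ always exists, because $\cM(\alpha,\beta)$ has a positive definite imaginary part.

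The first lemma uses Tseng's splitting iteration \cite{ts}. In the Frobenius case we remove a direction whenever it violates a trial Lipschitz bound, a device used for matrix games by Karmarkar et al.\ \cite{kos}.

\begin{lem}\label{base}
For $0<\tau\le1$ and $0<\xi\le1/2$, the system $(\cD+\cN+\ii\tau I)w_*=g$ can be solved deterministically to relative error $\xi$ with $\cO(\tau^{-\theta}\log(1/\xi))$ products.
\end{lem}

\begin{proof}
We maintain a splitting $\cD+\cN=\cD_1+\cN_1$ into Hermitian matrices with $\cD_1$ known, starting from $\cD_1=\cD$. Let $\ell=2$ in the spectral case and $\ell=\tau^{1/3}$ in the Frobenius case. Starting from $w=0$, compute $w'$ and $w^+$ from
\begin{equation}
\big((\ell+\tau)I-\ii\cD_1\big)w'=\ell w+\ii\cN_1w-\ii g,\qquad w^+=w'+\frac{\ii}{\ell}\,\cN_1(w'-w).\label{tseng}
\end{equation}
Accept the step, replacing $w$ by $w^+$, if $\|\cN_1(w'-w)\|\le\frac\ell2\|w'-w\|$. From (\ref{tseng}), $\ell(w-w^+)=(\tau I-\ii\cM)(w'-w_*)$. For an accepted step this gives
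$$
\|w-w_*\|^2-\|w^+-w_*\|^2=\|w-w'\|^2-\|w^+-w'\|^2+\frac{2\tau}\ell\|w'-w_*\|^2\ge\frac{3\tau}{8\ell}\|w-w_*\|^2 .
$$
So $\cO((\ell/\tau)\log(1/\xi))=\cO(\tau^{-\theta}\log(1/\xi))$ accepted steps suffice. In the spectral case every step is accepted.

If a step is rejected, keep $w$, put $v=(w'-w)/\|w'-w\|$, and replace $\cN_1$ by $(I-vv^*)\cN_1(I-vv^*)$. The part removed is determined by $v$ and $\cN_1v$, and we add it to $\cD_1$. This lowers $\|\cN_1\|_F^2$ by at least $\ell^2/4$. Since $\|\cN\|_F^2\le2$, there are at most $8\tau^{-2/3}$ rejections. Every step takes $\cO(1)$ products.
\end{proof}

\begin{lem}\label{res}
Let $\cM$ be invertible with $\|P_2\cM^{-1}P_1\|\le\chi$, and let $R=R(\alpha,\beta)$. Then
$$
\|P_2RP_1\|\le\chi,\qquad\|P_1-\ii c\,P_1RP_1\|\le1\quad\mbox{for }0\le c\le\alpha .
$$
\end{lem}

\begin{proof}
Put $S=(\alpha P_1+\beta P_2)^{1/2}$, $Z=S\cM^{-1}S$ and $T=(I+\ii Z)^{-1}$. Then $Z$ is Hermitian, $\|T\|\le1$ and $\ii SRS=I-T$. Thus $P_1-\ii\alpha P_1RP_1=P_1TP_1$, and the second assertion follows by taking convex combinations with $P_1$.

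For the first, note that $TP_1-P_1T=\ii T(P_1Z-ZP_1)T$ and that $\|P_1Z-ZP_1\|=\|P_2ZP_1\|\le\sqrt{\alpha\beta}\,\chi$. Hence
\[
\sqrt{\alpha\beta}\,\|P_2RP_1\|=\|P_2TP_1\|=\|P_2(TP_1-P_1T)\|\le\sqrt{\alpha\beta}\,\chi.\qedhere
\]
\end{proof}

After scaling, Lemma \ref{base} applies $R(\alpha,\beta)$ at a cost governed by the product $\alpha\beta$. The next lemma combines a sequence of such inverses into an approximate inverse for the smallest $\alpha$ and the smallest $\beta$ of the sequence. Its error lies entirely in an off-diagonal block.

\begin{lem}\label{sweep}
Under the assumptions of Lemma \ref{res}, let $\alpha_0\ge\dots\ge\alpha_k>0$ and $0<\beta_0\le\dots\le\beta_k$. Define
$$
U_j=I+\ii(\alpha_{j-1}-\alpha_j)R(\alpha_j,\beta_j)P_1,\qquad\cR_k=U_k\cdots U_1R(\alpha_0,\beta_0).
$$
Then $\cR_k$ is invertible, and
$$
\cR_k^{-1}=\cM(\alpha_k,\beta_0)+F_k,\qquad F_k=P_2F_kP_1,\qquad\|F_k\|\le\chi\sum_{j=1}^k\alpha_{j-1}\beta_j .
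$$
\end{lem}

\begin{proof}
We use induction, with $F_0=0$. Put $R=R(\alpha_{k-1},\beta_k)$, $c=\alpha_{k-1}-\alpha_k$ and $c'=\beta_k-\beta_0$. Since $U_k=R(\alpha_k,\beta_k)R^{-1}$, we have $U_k^{-1}=I-\ii cRP_1$. Therefore
\begin{align*}
\cR_k^{-1}&=(R^{-1}-\ii c'P_2+F_{k-1})(I-\ii cRP_1)\\
&=\cM(\alpha_k,\beta_0)-cc'P_2RP_1+F_{k-1}(P_1-\ii cP_1RP_1).
\end{align*}
The last two terms have the required block form. By Lemma \ref{res}, their sum has norm at most $\alpha_{k-1}\beta_k\chi+\|F_{k-1}\|$.
\end{proof}

\begin{lem}\label{solver}
Given $1\le\chi\le\Gamma$, $0<\xi\le1/2$ and a vector $g$, a deterministic procedure returns a vector $\hat w$ after
$$
\cO\big(\chi^\theta\log^{5/2}(2\Gamma)\,\log(\Gamma/\xi)\big)
$$
products. If $\|\cM\|\le2$, $\|\cM^{-1}\|\le\Gamma$ and $\|P_2\cM^{-1}P_1\|\le\chi$, then $\|\cM\hat w-g\|\le\xi\|g\|$.
\end{lem}

\begin{proof}
All iteration counts below are fixed by $\chi,\Gamma,\xi$, and Lemma \ref{base} does not use the three hypotheses. So the bound on the cost holds without them, and we assume them for the error analysis. Set
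$$
N=\lceil\log_2(2\Gamma^2)\rceil,\qquad\tau=\frac1{8\chi\sqrt N},\qquad\alpha_j=2^{N-j}\tau,\qquad\beta_j=2^{j-N}\tau\qquad(0\le j\le2N).
$$
Lemma \ref{sweep} shows that $\cR=\cR_{2N}$ satisfies
$$
\cR^{-1}=\cM+\ii\beta_0I+F,\qquad F=P_2FP_1,\qquad\|F\|\le4N\tau^2\chi=\frac1{16\chi},\qquad\beta_0\le\frac1{16\Gamma^2}.
$$
We use the norm $|w|_\Gamma=\|P_1w\|+\Gamma^{-1}\|P_2w\|$, for which $\Gamma^{-1}\|w\|\le|w|_\Gamma\le\sqrt2\|w\|$. In the induced operator norm,
$$
|\cM^{-1}F|_\Gamma\le(\chi+1)\|F\|\le\tfrac18,\qquad|\beta_0\cM^{-1}|_\Gamma\le\sqrt2\,\Gamma^2\beta_0\le\tfrac18 .
$$
Hence $|(\cR\cM)^{-1}-I|_\Gamma\le1/4$, and so $|I-\cR\cM|_\Gamma\le1/3$.

The procedure is the iteration $w\leftarrow w+\cR(g-\cM w)$ from $w=0$. Suppose that each product $\cR f$ is computed with error at most $\|f\|/(18\Gamma)$. This adds at most $2\sqrt2/18<1/6$ to the contraction factor. The error is then halved in $|\cdot|_\Gamma$ at each step, and $\cO(\log(\Gamma/\xi))$ steps give the required residual.

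It remains to compute $\cR f$ to that accuracy. Each $U_j$ is block lower triangular, with the identity as its second diagonal block. By Lemma \ref{res}, its first diagonal block has norm at most $3$, and its off-diagonal block has norm at most $\alpha_j\chi\le2^N$. So there is a number $\Theta=2^{\cO(N)}$, $\Theta\ge1$, that bounds all $\alpha_j$, the quantity $1/\beta_0\ge\|R(\alpha_0,\beta_0)\|$, and the norms of all products of consecutive $U_j$. Suppose that each $R(\alpha_j,\beta_j)$ is applied with error at most $\xi'$ times the norm of its argument. By induction, the error in $\cR_jf$ is at most $2(j+1)\Theta^4\xi'\|f\|$, as long as this is at most $\|f\|$. Thus a tolerance $\xi'=2^{-\cO(N)}$ is enough.

Finally, let $S=(\alpha_jP_1+\beta_jP_2)^{1/2}$. Since $\alpha_j\beta_j=\tau^2$,
$$
R(\alpha_j,\beta_j)=\tau S^{-1}\big(\tau S^{-1}\cD S^{-1}+\cN+\ii\tau I\big)^{-1}S^{-1},\qquad\|S^{-1}\|^2\le\Theta .
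$$
The inner inverse has norm at most $1/\tau$. Lemma \ref{base} with relative error $\xi'/\Theta$ therefore applies $R(\alpha_j,\beta_j)$ as required, with $\cO(\tau^{-\theta}N)$ products. One application of $\cR$ takes $\cO(\tau^{-\theta}N^2)=\cO(\chi^\theta N^{5/2})$ products.
\end{proof}

We return to the matrices (\ref{aug}).

\begin{lem}\label{blocks}
For a problem in $\cT$, let $-1\le\nu<\sigma^2$ and $\Delta=\sigma^2-\nu$. Then $\|\cM_\nu\|\le2$, the matrix $\cM_\nu$ is invertible, and the first diagonal block of its inverse is $B_\nu=\tQ(\tQ^TG\tQ-\nu I)^{-1}\tQ^T$. Moreover
$$
\|P_2\cM_\nu^{-1}P_1\|\le\kappa(1+\gamma/\Delta),
$$
and $\|\cM_\nu^{-1}\|\le100\kappa^4$ if $\Delta\ge1/(8\kappa^2)$.
\end{lem}

\begin{proof}
The first bound holds because $|\nu|\le1$. Let the unknown have blocks $u,v$ and the right-hand side blocks $f,g$, with $v$ and $g$ split into parts of length $p$ and $q$. The system reads
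\begin{equation}
\tC u=g_1,\qquad v_2=\tA u-g_2,\qquad\tC^Tv_1=f+\nu u-\tA^Tv_2 .\label{elim}
\end{equation}
Multiplying the last equation by $\tQ^T$ gives $u=B_\nu f+([\tC^\dag\ \ 0]+B_\nu Y)g$. Then (\ref{elim}) determines $v$, so $\cM_\nu$ is invertible.

The spectral decomposition of $\tQ^TG\tQ$ gives $B_\nu=yy^T/\Delta+\Phi B$, where $\Phi$ is a contraction with range in $\ker\tC$. By orthogonality of the ranges and (\ref{basic}),
$$
\big\|[\tC^\dag\ \ 0]+B_\nu Y\big\|\le\|H\|+\|t\|/\Delta\le\kappa(1+\gamma/\Delta).
$$
As $\cM_\nu$ is symmetric, this bounds both off-diagonal blocks of the inverse. If $\Delta\ge1/(8\kappa^2)$ and the right-hand side is a unit vector, then $\|u\|\le17\kappa^3$. Now (\ref{elim}) gives $\|v_2\|\le18\kappa^3$ and $\|v_1\|\le36\kappa^4$, which proves the last assertion.
\end{proof}

Inverse iteration converges quickly if $\Delta\le\gamma$, and its linear systems are cheap if $\Delta\ge\gamma/2$. Neither $\sigma$ nor $\gamma$ is known. We approach $\sigma^2$ geometrically from below, as in the shift-and-invert method of \cite{gh}, and use a residual test to detect a shift that has come too close.

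\begin{alg}\label{algo}
Inverse iteration with imaginary weights for the TLSE problem.

Inputs: $\kappa$, $\delta$, and access to products with $M$ and $M^T$.

Output: an approximation $\hat x$ to the TLSE solution.

1. Set $\eta=\delta/(9\kappa^2)$, $k=\lceil\log_2(1/\eta)\rceil$, $\chi=3\kappa$, $\Gamma=100\kappa^4$, $\xi=\eta/(4k\Gamma)$ and $\nu=-1$.

2. Set $z_0=e_{n+1}$. For $j=1,\dots,k$, apply the procedure of Lemma \ref{solver} to $\cM_\nu$ and $g=[z_{j-1}^T\ \ 0]^T$. If $\|\cM_\nu\hat w-g\|>\xi\|g\|$, go to step 4. Otherwise let $z_j$ be the real part of the first block of $\hat w$.

3. Set $\hat y=z_k$ and $\hat\Delta=\|z_k\|^{-1/k}$. If $\hat\Delta>1/(2\kappa^2)$, replace $\nu$ by $\nu+\hat\Delta/4$ and return to step 2.

4. Return $\hat x=-\hat y(1{:}n)/\hat y_{n+1}$.
\end{alg}

\begin{thm}\label{upall}
For every problem in $\cT$, Algorithm \ref{algo} returns $\hat x$ with $\|\hat x-x\|\le\delta\|x\|$ after $\cO(\kappa^\theta\Lambda^6)$ products with $M$ and $M^T$.
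\end{thm}

\begin{proof}
Call one execution of step 2 a stage, and call it complete if it reaches step 3. We show by induction that every stage has $1/(8\kappa^2)\le\Delta\le2$ and $\nu\ge-1$. The first stage has $1\le\Delta\le2$.

In a complete stage, the residual test and Lemma \ref{blocks} give $\|z_j-B_\nu z_{j-1}\|\le\Gamma\xi\|z_{j-1}\|$. Since $\|\Delta B_\nu\|=1$,
\begin{equation}
\|\Delta^kz_k-(\Delta B_\nu)^ke_{n+1}\|\le(1+2\Gamma\xi)^k-1\le\eta .\label{power}
\end{equation}
We have $\Delta B_\nu y=y$ and $y^Te_{n+1}=-1/\rho$, so the norm of $(\Delta B_\nu)^ke_{n+1}$ lies between $1/\rho\ge2\eta$ and $1$. Hence $2^{-k}\le\|\Delta^kz_k\|\le2$, which implies $\Delta/2\le\hat\Delta\le2\Delta$. If another stage follows, then $\Delta>1/(4\kappa^2)$ and the next value of $\Delta$ lies in $[\Delta/2,7\Delta/8]$. This completes the induction and shows that there are $\cO(\log\kappa)$ stages.

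By Lemmas \ref{solver} and \ref{blocks}, every stage with $\Delta\ge\gamma/2$ is complete. In particular the first one is, so $\hat y$ is defined. We claim that the last complete stage has $\Delta\le\gamma$. If the algorithm stops in step 3, then $\Delta\le2\hat\Delta\le\kappa^{-2}\le\gamma$. If it stops at a residual test, that stage has $\Delta<\gamma/2$, and so the preceding one has $\Delta<\gamma$.

In the last complete stage, the eigenvalues of $\Delta B_\nu$ on $y^\perp$ therefore lie in $[0,1/2]$. By (\ref{power}),
$$
\|{-\rho}\Delta^k\hat y-y\|\le\rho(2^{-k}+\eta)\le2\sqrt2\,\kappa\eta\le\frac{\delta}{3\kappa},
$$
and Lemma \ref{conseq} gives the accuracy. There are $\cO(\Lambda^2)$ linear systems, and each takes $\cO(\kappa^\theta\Lambda^{7/2})$ products.
\end{proof}

The gap between Theorems \ref{lowone} and \ref{upall} is not caused by the use of Gram matrices. Access to a second weight removes it.

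\begin{cor}
For any two fixed distinct numbers $\epsilon,\epsilon'>0$, the class $\cT$ can be solved to accuracy $\delta$ with $\cO(\kappa^\theta\Lambda^6)$ products with $G_\epsilon$ and $G_{\epsilon'}$ and no other access to the data.
\end{cor}

\begin{proof}
The two products determine products with $\tC^T\tC$ and $G$. Represent a vector whose second block has the parts $\tC u_1$ and $\tA u_2$ by storing its first block together with $u_1$, $u_2$, $\tC^T\tC u_1$ and $Gu_2$. The right-hand sides in Algorithm \ref{algo} have this form. The form is preserved at no cost by linear combinations and by scaling the three blocks, and inner products can be computed from it. It is preserved by multiplication with $\cN$ at the cost of $\cO(1)$ products with the two Gram matrices.

The only other operation is the solution of the linear system in (\ref{tseng}). Its matrix is a nonzero scalar on each of the three blocks, plus a low-rank term formed from stored vectors. The Sherman--Morrison--Woodbury formula reduces it to the operations just listed.
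\end{proof}

\begin{remark}
Theorem \ref{upall} does not conflict with the product lower bounds of \cite{sckr,kb}. Those concern classes in which the constraint and the objective are controlled separately. The condition number of \cite{lj} also controls their interaction, through the term $BG\tC^\dag$ in $H$. Lemma \ref{blocks} is where this information is used.
\end{remark}

\section{Conclusion and future work}

In exact arithmetic, the normwise condition number of Liu and Jia determines the worst-case number of matrix-vector products for the TLSE problem up to logarithms, with exponent $2/3$. Reduction to a single weighted Gram matrix, with the weight fixed in advance, raises the exponent to exactly $10/9$. With the spectral normalization it raises the exponent from $1$ to $2$. Within that reduction, no randomized solver improves on the worst case of the Lanczos method by more than logarithmic factors.

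We have not tried to minimize the powers of the logarithms, and we make no claim about the floating-point behavior or the running time of Algorithm \ref{algo}. Theorem \ref{lowone} does not cover a weight that is tuned to the individual problem with additional knowledge of the data. The best possible cost in that setting, and the corresponding exponents for the multidimensional problem of \cite{ljw}, remain to be determined.

\end{document}
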